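# Inner-Iteration GMRES Methods for Pseudoinverse Solutions of Inconsistent and Rank-Deficient Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES with NE-SOR inner iterations is known to solve consistent systems, and GMRES with NR-SOR inner iterations is known to find some least squares solution. We show how either kind of inner iteration alone yields the pseudoinverse solution, in exact arithmetic, for every right-hand side and every $m\times n$ matrix $A$ without zero rows or columns. For rows of unit norm, an affine combination of the results of $m-\operatorname{rank}A+1$ NE-SOR preconditioned runs with distinct relaxation parameters $\omega\ne0,2$ is exact. For fewer runs we bound the residual independently of the condition number. The bound is sharp for one run, and its exponent is sharp within a factor of three. Dual results give the minimum-norm solution from NR-SOR, and a damped choice of parameters covers unnormalized matrices. We also prove that, for each problem and almost every choice of row-dependent parameters, one run of AB-GMRES started at zero finds the pseudoinverse solution without breakdown, even if the number, type and ordering of the inner sweeps change at every step.

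**Key words.** least squares problems, pseudoinverse solution, inner-outer iteration, GMRES method, Kaczmarz's method, Cimmino's method, extrapolation

**AMS subject classifications.** 65F08, 65F10, 65F20

## 1. Introduction

We study the least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has arbitrary rank $\rho$, the vector $b$ need not lie in the range $\mathcal R(A)$, and $\|\cdot\|$ is the 2-norm. Its solutions are those of

$$A^TAx=A^Tb. \tag{1.2}$$

Given an initial guess $x_0$, put

$$r_0=b-Ax_0,\qquad x_*=x_0+A^\dagger r_0,\qquad r_*=b-Ax_*.$$

Then $x_*$ is the solution nearest to $x_0$. It is the pseudoinverse solution $A^\dagger b$ when $x_0\in\mathcal R(A^T)$.

Morikuni and Hayami [15] preconditioned the AB- and BA-GMRES methods of [10] by a few sweeps of a stationary method. The sweeps act on rows (Cimmino-NE, NE-SOR) or on columns (Cimmino-NR, NR-SOR). For Cimmino sweeps they proved, under a nonsingularity condition, that (1.1) is solved without breakdown. This requires $\rho=m$ for AB-GMRES and $\rho=n$ for BA-GMRES [15, Theorems 3.4 and 3.8]. For SOR sweeps they argued that the same should hold generically.

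The closest later result is their paper [16], which allows any rank when the inner iteration is semiconvergent. For $0<\omega<2$, BA-GMRES with NR-SOR finds a least squares solution, which need not have minimum norm. AB-GMRES with NE-SOR finds $A^\dagger b$ provided $b\in\mathcal R(A)$ and $x_0\in\mathcal R(A^T)$; see also [8, Theorem 2.1]. Symmetric splittings, including divergent ones, are treated in [14]. Varying inner iterations are analysed in [13], [8] for consistent systems, under further conditions on the inner solves or on the Hessenberg matrix.

Inconsistent problems have been handled by making $AB$ range-symmetric [10], [20], or by combining row and column iterations [3], [17]. Kaczmarz's method alone converges to a point that is generally not a least squares solution [22]. This point approaches a weighted least squares solution as $\omega\to0$ [5], [9].

We remove the consistency assumption for row iterations and obtain the minimum-norm solution from column iterations. Throughout, arithmetic is exact, GMRES is not restarted, inner iterations start from zero, and $A$ has no zero row or column. The results are as follows.

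1. BA-GMRES with NR-SOR solves (1.1) for every rank and every real $\omega\ne0,2$ (Theorem 3.1).

2. Let the rows have unit norm and form $p\ge2$ consecutive groups, each consisting of mutually orthogonal rows; $p=m$ is always allowed. The results of $q$ NE-SOR preconditioned runs with distinct parameters $\omega^{(j)}\ne0,2$ can be combined into an $x$ with
$$\|b-Ax\|\le\coth\Big(\sum_{j=1}^q\operatorname{arsinh}\Big(\Big|\frac{2-\omega^{(j)}}{\omega^{(j)}}\Big|\tan\frac{\pi}{2p}\Big)\Big)\|r_*\|,$$
and $x=x_*$ if $q>m-\rho$ (Theorem 4.4). The full-row-rank theorem is the case $q=1$, $\rho=m$. Theorem 4.5 is the dual result for NR-SOR, and Theorem 4.6 gives lower bounds.

3. For each $A,b,x_0$ and almost every choice of one parameter per row, a single run of AB-GMRES determines $x_*$ without breakdown. The inner iteration may be any sequence of complete row sweeps and may change at every outer step (Theorem 5.2).

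Some modification of this kind is necessary. With unit rows and one fixed $\omega$, AB-GMRES with NE-SOR fails for some $b$ whenever $\rho<m$ (Theorem 3.2).

Section 2 describes the outer iterations and section 3 the inner ones. Section 4 treats a scalar parameter and section 5 row-dependent parameters. Section 6 gives examples, and section 7 concludes.

## 2. Preconditioning framework

We write $(u,v)=u^Tv$, denote null spaces by $\mathcal N(\cdot)$, and put $\Pi=AA^\dagger$. For every $x$,

$$\|b-Ax\|^2=\|r_*\|^2+\|A(x-x_*)\|^2. \tag{2.1}$$

### 2.1. AB- and BA-GMRES methods

Let $B_j\in\mathbf R^{n\times m}$ represent the inner iteration at outer step $j$. The method of [15, Algorithm 2.1], a form of flexible GMRES [18], is mathematically the following.

**Algorithm 2.1** AB-GMRES method.

1. Set $v_1=r_0/\|r_0\|$, and repeat lines 2–4 for $j=1,2,\dots$
2. Compute $z_j=B_jv_j$.
3. Let $x_j$ minimize $\|b-Ax\|$ over $x_0+\operatorname{span}\{z_1,\dots,z_j\}$.
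4. Orthogonalize $Az_j$ against $v_1,\dots,v_j$ and normalize the result to get $v_{j+1}$.

Step $k$ is *reached* if $v_1,\dots,v_k$ exist and $Az_1,\dots,Az_k$ are linearly independent. Step $0$ is always reached. The method *determines $x$ without breakdown* if it reaches a step $k$ with $x_k=x$.

BA-GMRES is GMRES [19] for $BAx=Bb$ with a fixed $B$. The same terms apply to it.

### 2.2. Fixed preconditioners

Call $B$ *nondegenerate* if $\operatorname{rank}(ABA)=\operatorname{rank}B=\rho$. This property is preserved when $A$ and $B$ are both transposed. It implies that $A:\mathcal R(B)\to\mathcal R(A)$ and $B:\mathcal R(A)\to\mathcal R(B)$ are bijective, and that $\mathbf R^m=\mathcal R(A)\oplus\mathcal N(B)$.

Let $P$ be the projector onto $\mathcal R(A)$ along $\mathcal N(B)$. Let $\hat x$ be the unique point of $x_0+\mathcal R(B)$ with $A\hat x=Pb$. Then

$$A(x_*-\hat x)=(\Pi-P)b=(\Pi-P)r_*. \tag{2.2}$$

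The next lemma is a form of the known theory of GMRES for matrices of index one [4], [16], [11].

**Lemma 2.1.** *Let $B$ be nondegenerate. Then BA-GMRES determines $\hat x$ without breakdown in at most $\rho$ steps. The last step $k$ reached by AB-GMRES with $B_j=B$ satisfies $k\le\rho$ and $\hat x\in x_0+\operatorname{span}\{z_1,\dots,z_k\}$.*

*Proof.* The matrix $BA$ is bijective on $\mathcal R(B)$, which contains $Br_0$. Hence BA-GMRES acts as on a nonsingular system of order $\rho$. It finds the $x\in x_0+\mathcal R(B)$ with $B(b-Ax)=0$, which is $\hat x$.

Let $\mathcal K=\operatorname{span}\{(AB)^jPr_0:j\ge0\}\subset\mathcal R(A)$ and $k=\dim\mathcal K$. Since $B=BP$ and $AB$ is bijective on $\mathcal K$, the vectors $(AB)^jr_0=(AB)^jPr_0$, $1\le j\le k$, form a basis of $\mathcal K$. Thus $r_0,\dots,(AB)^{k-1}r_0$ are independent, step $k$ is reached, and $Az_1,\dots,Az_k$ span $\mathcal K$. No later step is reached, because every $Az_j$ lies in $\mathcal K$. Some $z\in\operatorname{span}\{z_1,\dots,z_k\}$ satisfies $Az=Pr_0$, and then $x_0+z=\hat x$. □

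## 3. Inner-iteration preconditioners

### 3.1. Jacobi- and SOR-type iterations

Let $\alpha_i^T$ be the $i$th row of $A$. Given parameters $\omega_i$, put $d_i=\|\alpha_i\|^2$, $w_i=\omega_i/d_i$ and $W=\operatorname{diag}(w_i)$. A *row step* for $Az=c$ with index set $\mathcal I$ is

$$z\leftarrow z+\sum_{i\in\mathcal I}w_i\big(c_i-(\alpha_i,z)\big)\alpha_i. \tag{3.1}$$

A *sweep* is a sequence of steps whose index sets partition $\{1,\dots,m\}$. A Cimmino-NE sweep has a single step. An NE-SOR sweep uses $\{1\},\dots,\{m\}$, and NE-SSOR adds a sweep in reverse order. In [15] all $\omega_i$ are equal.

Starting from $z=0$, a sequence of row steps produces $z=Bc$ with $\mathcal R(B)\subset\mathcal R(A^T)$. The matrix $Q=I-BA$ is the product of the factors $I-\sum_{i\in\mathcal I}w_i\alpha_i\alpha_i^T$. Therefore $B$ is nondegenerate if and only if $Q$ fixes no nonzero vector of $\mathcal R(A^T)$.

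For column (NR) iterations, $d_i$ is the squared norm of the $i$th column. Step $t$ is $z\leftarrow z+W_tA^T(c-Az)$, where $W_t$ keeps the entries of $W$ in the $t$th index set. This gives

$$B=\sum_tW_tA^T(I-AW_{t-1}A^T)\cdots(I-AW_1A^T). \tag{3.2}$$

Hence $B^T$ is the row preconditioner for $A^T$ with the steps in reverse order.

**Theorem 3.1.** *Let $A$ have any rank, and let $B$ consist of $\ell\ge1$ row sweeps or $\ell\ge1$ column sweeps.*

*(a) If every step has one index and the numbers $\omega_i(2-\omega_i)$ are all positive or all negative, then $B$ is nondegenerate. This includes SOR and SSOR with any real $\omega\ne0,2$.*

*(b) For Cimmino sweeps with $\omega_i=\lambda$, $B$ is nondegenerate if and only if $(1-\lambda\hat\sigma^2)^\ell\ne1$ for every nonzero singular value $\hat\sigma$ of $A$ with its rows, respectively columns, normalized.*

*(c) For column sweeps, BA-GMRES determines a least squares solution without breakdown for all $b$ and $x_0$ if and only if $B$ is nondegenerate.*

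*Proof.* By (3.2), it suffices to prove (a) and (b) for rows. We use the identity behind the Ostrowski–Reich theorem,

$$\|(I-w_i\alpha_i\alpha_i^T)x\|^2=\|x\|^2-\omega_i(2-\omega_i)(\alpha_i,x)^2/d_i.$$

In (a), the norm changes monotonically as the factors of $Q$ are applied. If $Qx=x$, every change is zero, so every factor fixes $x$ and $Ax=0$. This proves (a). Part (b) follows from $Q=(I-A^TWA)^\ell$.

In (c), formula (3.2) gives $\mathcal N(A^T)\subset\mathcal N(B)$. If $B$ is nondegenerate, these spaces coincide. Then $P=\Pi$, and Lemma 2.1 applies. Otherwise $\operatorname{rank}(ABA)<\rho$, so $ABb=0$ for some nonzero $b\in\mathcal R(A)$. For $x_0=0$, all iterates then lie in $\operatorname{span}\{Bb\}\subset\mathcal N(A)$, and none solves (1.1). □

The values $\omega=0,2$ must be excluded, since $A=(1\ \ 1)$ gives $AB=1-(1-\omega)^{2\ell}$ for NR-SOR.

### 3.2. Null space of the NE-SOR preconditioner

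Write $AA^T=L+D+L^T$, with $L$ strictly lower triangular and $D=\operatorname{diag}(d_i)$. Assume $w_i\ne0$ and put $M=W^{-1}+L$. One NE-SOR sweep gives $z=A^Tu$ with $Mu=c$, as in [3]. Hence $\ell$ sweeps give

$$B=\sum_{j=0}^{\ell-1}(I-A^TM^{-1}A)^jA^TM^{-1},$$

and so

$$M\mathcal N(A^T)\subset\mathcal N(B). \tag{3.3}$$

If $B$ is nondegenerate, the two sides have equal dimension and coincide.

**Theorem 3.2.** *Let $\rho<m$, and suppose $1/w_i\ne1/w_j+d_i$ for all $j<i$. Then there is a $b$ with $A^Tb\ne0$ for which AB-GMRES with NE-SOR and $x_0=0$ breaks down with $z_1=0$, for every $\ell$.*

*Proof.* By (3.3), it suffices to show that $\mathcal N(A^T)$ is not invariant under $M$. Suppose it is. Since $M$ is triangular, it has a real eigenvector $y\in\mathcal N(A^T)$, say $My=\mu y$. Let $j$ and $i$ be the first and last nonzero positions of $y$. We have $j<i$, because $A$ has no zero row.

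Row $j$ of $My=\mu y$ gives $\mu=1/w_j$. From $M+M^T=2W^{-1}-D+AA^T$ we get $M^Ty=(2W^{-1}-D-\mu I)y$. Row $i$ of this equation gives $1/w_i=\mu+d_i$, a contradiction. □

The hypothesis on the weights holds if all $\omega_i\ge1$, and for all parameters used in the next section.

## 4. SOR-type iterations with a scalar parameter

For a real $\gamma\notin\{0,-d_1/2,\dots,-d_m/2\}$, choose

$$\omega_i=\frac{2d_i}{2\gamma+d_i}. \tag{4.1}$$

For unit rows this is ordinary NE-SOR with $\omega\ne0,2$ and $\gamma=(2-\omega)/(2\omega)$. For general rows it is a damped row-action step of the kind used in [2]. Each $\omega_i(2-\omega_i)$ has the sign of $\gamma$, so $B$ is nondegenerate.

### 4.1. Dependence of the projector on the parameter

With (4.1),

$$M=\gamma I+\tfrac12AA^T+S,\qquad S=\tfrac12(L-L^T).$$

Let the columns of $Y$ be an orthonormal basis of $\mathcal N(A^T)$. The matrix $T=Y^TSY$ is skew-symmetric. By (3.3), $(I-P)b=MYu=\gamma Yu+SYu$ for some $u$. Multiplying by $Y^T$ gives $(\gamma I+T)u=Y^Tb$. Multiplying by $\Pi$ then gives

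$$\Pi-P=\Pi SY(\gamma I+T)^{-1}Y^T, \tag{4.2}$$

whatever the number of sweeps.

We say that the rows *form $p$ groups* if they split into $p$ consecutive blocks $A_1,\dots,A_p$, each with mutually orthogonal rows.

**Lemma 4.1.** *If the rows form $p\ge2$ groups, then $\|S\|\le\frac12(\max_id_i)\cot\frac{\pi}{2p}$.*

*Proof.* Let $J\in\mathbf R^{p\times p}$ have entries $J_{st}=\operatorname{sign}(s-t)$, and let $\tilde A=\operatorname{diag}(A_1,\dots,A_p)$. Then $2S=\tilde A(J\otimes I_n)\tilde A^T$ and $\|\tilde A\|^2=\max_id_i$. For $\zeta\ne1$ and $x=(\zeta,\zeta^2,\dots,\zeta^p)^T$, summing geometric series gives

$$Jx=\frac{\zeta+1}{\zeta-1}\,x-\frac{\zeta(1+\zeta^p)}{\zeta-1}\,\mathbf 1, \tag{4.3}$$

where $\mathbf 1$ is the vector of ones. The roots of $\zeta^p=-1$ thus give all eigenvalues of the normal matrix $J$, namely $-\mathrm i\cot\frac{(2k-1)\pi}{2p}$, $1\le k\le p$. Hence $\|J\|=\cot\frac\pi{2p}$. □

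### 4.2. Combination of several runs

By (4.2), $P$ is a rational function of $\gamma$ with value $\Pi$ at infinity. We extrapolate to that value. Richardson extrapolation in a step size is used in a similar spirit for stochastic gradient methods in [7]. Here we can exploit the fact that all poles lie on a known imaginary segment.

Fix $\sigma>0$ and distinct values $\gamma_1,\dots,\gamma_q$ allowed in (4.1). Define

$$\eta_j=\operatorname{arsinh}\frac{|\gamma_j|}{\sigma},\qquad \eta=\sum_{j=1}^q\eta_j,\qquad \tau=\tau(\sigma)=\frac1{\sinh\eta}.$$

For $\beta\in\mathbf R^q$ and $0\le\theta\le\pi$, let

$$f_\beta(t)=\sum_j\frac{\beta_j}{\gamma_j+t}=\frac{\varphi_\beta(t)}{\prod_j(\gamma_j+t)},\qquad E_\beta(\theta)=\sigma\sin\theta\,|f_\beta(\mathrm i\sigma\cos\theta)|.$$

By partial fractions, every real polynomial of degree less than $q$ equals $\varphi_\beta$ for exactly one $\beta$. Moreover, $\sum_j\beta_j=1$ if and only if $\varphi_\beta$ is monic of degree $q-1$.

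The next lemma adapts the classical Bernstein–Szegő construction of weighted Chebyshev polynomials; see [1].

**Lemma 4.2.** *Let $\Phi(\theta)=\prod_j\cosh(\eta_j+\mathrm i\theta)$. There is a $\beta^*$ with $\sum_j\beta^*_j=1$ and*
$$E_{\beta^*}(\theta)=\tau\,|\operatorname{Im}\Phi(\theta)|/|\Phi(\theta)|\le\tau.$$

*Proof.* Expand each factor of $\Phi$ in exponentials. This shows that $\operatorname{Im}\Phi$ is a real combination of $\sin q\theta,\sin(q-2)\theta,\dots$, in which $\sin q\theta$ has coefficient $2^{1-q}\sinh\eta$. Hence $\operatorname{Im}\Phi(\theta)=\sin\theta\,U(\cos\theta)$, where $U$ is a real polynomial of degree $q-1$, with the parity of $q-1$ and leading coefficient $\sinh\eta$. Therefore

$$\varphi_{\beta^*}(t)=\tau\,(\mathrm i\sigma)^{q-1}U\big(t/(\mathrm i\sigma)\big)$$

is real and monic. Since $|\cosh(\eta_j+\mathrm i\theta)|^2=\sinh^2\eta_j+\cos^2\theta$, we have $\prod_j|\gamma_j+\mathrm i\sigma\cos\theta|=\sigma^q|\Phi(\theta)|$. Substitution gives the formula. □

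Let $P_j$ and $\hat x_j$ be the projector and the point of section 2.2 for the parameter $\gamma_j$.

**Lemma 4.3.** *For NE-SOR with (4.1), if $\sigma\ge\|S\|$, then $\|\Pi-\sum_j\beta_j^*P_j\|\le\tau$. If $q>m-\rho$, then $\Pi=\sum_j\beta_jP_j$ for some $\beta$ with $\sum_j\beta_j=1$.*

*Proof.* The case $\rho=m$ is trivial. Otherwise, when $\sum_j\beta_j=1$, formula (4.2) gives

$$\Pi-\sum_j\beta_jP_j=\Pi SYf_\beta(T)Y^T.$$

Since $\Pi=I-YY^T$, every $u$ satisfies

$$\|\Pi SYu\|^2=\|SYu\|^2-\|Tu\|^2. \tag{4.4}$$

The right side is at most $\sigma^2\|u\|^2-\|Tu\|^2$. The matrix $T$ is normal, with eigenvalues of the form $\mathrm i\sigma\cos\theta$. Replacing $u$ by $f_\beta(T)u$ and diagonalizing $T$ gives $\|\Pi SYf_\beta(T)\|\le\max_\theta E_\beta(\theta)$. Lemma 4.2 yields the first claim.

If $q>m-\rho$, take $\varphi_\beta(t)=t^{q-1-(m-\rho)}\det(tI-T)$. Then $f_\beta(T)=0$ by the Cayley–Hamilton theorem. □

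The coefficients need not be known, because a least squares problem with $q-1$ unknowns does at least as well.

**Algorithm 4.1** Combination of $q$ runs.

1. For $j=1,\dots,q$, compute $\hat x_j$ by BA-GMRES from the same $x_0$, with $\ell_j\ge1$ SOR sweeps and the parameters (4.1) for $\gamma_j$. Use NE-SOR in all runs or NR-SOR in all runs.
2. For NE-SOR, return the point $x$ of least residual norm in the affine hull of $\hat x_1,\dots,\hat x_q$.
3. For NR-SOR, return the point $x$ of this affine hull nearest to $x_0$.

By Lemma 2.1 and Theorem 3.1, each run ends without breakdown in at most $\rho$ steps.

**Theorem 4.4.** *Let $\sigma\ge\|S\|$. For all $b$ and $x_0$, Algorithm 4.1 with NE-SOR gives*

$$\|A(x-x_*)\|\le\tau\|r_*\|,\qquad\text{that is,}\qquad\|b-Ax\|\le\coth\eta\,\|r_*\|.$$

*If $q>m-\rho$, then $x=x_*$. The same conclusions hold if the runs use AB-GMRES and $x$ minimizes the residual norm over $x_0$ plus the sum of their final search spaces.*

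*Proof.* By (2.2), $A(x_*-\sum_j\beta_j\hat x_j)=(\Pi-\sum_j\beta_jP_j)r_*$ whenever $\sum_j\beta_j=1$. In both versions these affine combinations belong to the set over which $x$ minimizes, by Lemma 2.1. Now apply Lemma 4.3 and (2.1). Finally, $x-x_*\in\mathcal R(A^T)$, so $Ax=Ax_*$ implies $x=x_*$. □

**Theorem 4.5.** *Form $d_i$ and $S$ from $A^TA$ instead of $AA^T$, and let $\sigma\ge\|S\|$. For all $b$ and $x_0$, Algorithm 4.1 with NR-SOR gives a least squares solution $x$ with*

$$\|x-x_*\|\le\tau\|x_0-x_*\|.$$

*If $q>n-\rho$, then $x=x_*$.*

*Proof.* Let $B^{(j)}$ be the preconditioner of run $j$, and let $P_j'$ project onto $\mathcal R(B^{(j)})$ along $\mathcal N(A)$. Each $\hat x_j$ solves (1.1) by Theorem 3.1, so $\hat x_j-x_0=P_j'(x_*-x_0)$. Hence

$$x_*-\sum_j\beta_j\hat x_j=\Big(A^\dagger A-\sum_j\beta_jP'_j\Big)(x_*-x_0)\qquad\text{if }\sum_j\beta_j=1.$$

The transpose of $P_j'$ projects onto $\mathcal R(A^T)$ along $\mathcal N((B^{(j)})^T)$. By (3.2), it is the projector $P_j$ of NE-SOR for $A^T$ in reverse order. Reversal leaves $\|S\|$ unchanged, so Lemma 4.3 applies to the transpose of the matrix in parentheses.

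Every least squares solution $x$ satisfies $\|x-x_0\|^2=\|x-x_*\|^2+\|x_*-x_0\|^2$. Thus line 3 of Algorithm 4.1 selects the point of the affine hull nearest to $x_*$. □

If all $|\gamma_j|\ge\sigma$, then $\tau\le(1+\sqrt2)^{1-q}$. This estimate counts runs; the work within a run still depends on $A$ and $\gamma_j$.

For $q=1$, the theorems concern the unmodified methods of [15] when the rows, respectively columns, have unit norm. If they form $p$ groups, Lemma 4.1 gives

$$\tau=\Big|\frac{\omega}{2-\omega}\Big|\cot\frac\pi{2p}. \tag{4.5}$$

For example, let $\omega=1$ and $x_0=0$. The last iterate of AB-GMRES with NE-SOR has residual norm at most $\|r_*\|/\sin\frac\pi{2p}$. BA-GMRES with NR-SOR returns a least squares solution of norm at most $\|A^\dagger b\|/\sin\frac\pi{2p}$.

### 4.3. Lower bounds

**Theorem 4.6.** *Fix $p\ge2$ and distinct $\gamma_j\notin\{0,-\frac12\}$. Let $A$ range over matrices of all sizes whose rows have unit norm and form $p$ groups, and let $b\notin\mathcal R(A)$ and $x_0$ be arbitrary.*

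*(a) For $q=1$ and the last iterate $x$ of AB-GMRES with NE-SOR, the supremum of $\|A(x-x_*)\|/\|r_*\|$ equals (4.5). For unit columns in $p$ groups, the same constant is optimal in Theorem 4.5.*

*(b) For $p\ge3$, any $q$, and the output $x$ of Algorithm 4.1 with NE-SOR, this supremum lies between $\tau(\frac12\cot\frac\pi p)$ and $\tau(\frac12\cot\frac\pi{2p})$.*

*Proof.* We perturb a Gram matrix of ones, a familiar worst case for cyclic sweeps [21]. Let $Y$ have orthonormal columns in $\mathbf 1^\perp\otimes\mathbf R^k\subset\mathbf R^{pk}$. For $\varepsilon>0$ put

$$N_\varepsilon=\mathbf 1\mathbf 1^T\otimes I_k+\varepsilon(I-YY^T),\qquad A_\varepsilon=D_\varepsilon^{-1/2}N_\varepsilon^{1/2},$$

where $D_\varepsilon$ consists of the $k\times k$ diagonal blocks of $N_\varepsilon$. The rows of $A_\varepsilon$ have unit norm and form $p$ groups, and $\mathcal N(A_\varepsilon^T)=D_\varepsilon^{1/2}\mathcal R(Y)$. As $\varepsilon\to0$, this space has orthonormal bases $Y_\varepsilon\to Y$, and the matrices $S_\varepsilon$ of section 4.1 tend to $S_0=\frac12J\otimes I_k$.

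(a) Take $k=1$. Since $J$ is real and skew-symmetric, its largest singular value has multiplicity at least two. So there is a unit vector $y\perp\mathbf 1$ with $\|Jy\|=\cot\frac\pi{2p}$. Take $Y=y$, $x_0=0$ and $b=\gamma Y_\varepsilon+S_\varepsilon Y_\varepsilon$.

Then $Bb=0$ by (3.3), so $x=0$. Also $r_*=\gamma Y_\varepsilon$ and $A_\varepsilon x_*=S_\varepsilon Y_\varepsilon$. The ratio tends to $\|Jy\|/(2|\gamma|)$, which is (4.5).

By (2.2) and Lemma 4.3, $\|\Pi-P\|$ tends to the same value. For Theorem 4.5, let $A$ be $A_\varepsilon^T$ with its columns reversed. The matrix $A^\dagger A-P'_1$ vanishes on $\mathcal N(A)$, so its norm is attained at a vector of $\mathcal R(A^T)$. Choose this vector as $x_*-x_0$.

(b) The upper bound follows from Theorem 4.4 and Lemma 4.1. For the lower bound, use the notation of section 4.2 with $\sigma=\frac12\cot\frac\pi p$.

The argument of $\Phi$ increases from $0$ to $q\pi$ on $[0,\pi]$. So there are $0<\theta_1<\dots<\theta_q<\pi$ with $\operatorname{Im}\Phi(\theta_l)=(-1)^{l-1}|\Phi(\theta_l)|$. Put $t_l=\mathrm i\sigma\cos\theta_l$. If $\sum_j\beta_j=1$, Lagrange interpolation and the triangle inequality give

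$$1=\sum_l\frac{\varphi_\beta(t_l)}{\prod_{l'\ne l}(t_l-t_{l'})}\le\sum_lc_lE_\beta(\theta_l),$$

where $c_lE_\beta(\theta_l)$ is the modulus of the $l$th term and $c_l>0$ does not depend on $\beta$. For $\beta^*$ all terms are positive and $E_{\beta^*}(\theta_l)=\tau$. Thus the numbers $\mu_l=\tau c_l$ sum to one, and the Cauchy–Schwarz inequality gives

$$\sum_l\mu_lE_\beta(\theta_l)^2\ge\tau^2\qquad\text{whenever }\sum_j\beta_j=1. \tag{4.6}$$

Let $s_1,s_2\in\mathbf R^p$ have entries $\sqrt{2/p}\cos(2\pi t/p)$ and $\sqrt{2/p}\sin(2\pi t/p)$, $1\le t\le p$. They are orthonormal and orthogonal to $\mathbf 1$, and (4.3) gives $(s_2,Js_1)=2\sigma$. Take $k=2q$, and let $Y$ have the columns

$$s_1\otimes e_{2l-1},\qquad s_2\otimes(\cos\theta_l\,e_{2l-1}+\sin\theta_l\,e_{2l}),\qquad l=1,\dots,q.$$

Then $T_0=Y^TS_0Y$ is block diagonal, with $2\times2$ skew-symmetric blocks whose eigenvalues are $\pm t_l$. The compression of $S_0$ to $\operatorname{span}\{s_1,s_2\}\otimes\mathbf R^k$ is $\sigma$ times an orthogonal matrix. Hence $\|S_0Yv\|\ge\sigma\|v\|$ for all $v$.

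Put $u=\sum_l\sqrt{\mu_l}\,e_{2l-1}$ and $g_j=(I-YY^T)S_0Y(\gamma_jI+T_0)^{-1}u$. The identity (4.4), applied to $S_0$, gives

$$\Big\|\sum_j\beta_jg_j\Big\|^2\ge\sum_l\mu_lE_\beta(\theta_l)^2\qquad\text{for all }\beta\in\mathbf R^q.$$

By (4.6), the affine hull of the $g_j$ has distance at least $\tau$ from $0$. The $g_j$ are also linearly independent, because a nonzero $\varphi_\beta$ cannot vanish at all $q$ points $t_l$. Therefore this distance is continuous under perturbations of the $g_j$.

Now take $A_\varepsilon$ and $b=Y_\varepsilon u$. Then $\|r_*\|=1$, and $A_\varepsilon(x_*-\hat x_j)\to g_j$ by (2.2) and (4.2). The lower bound follows. □

For $p\ge3$ we have $\cot\frac\pi{2p}\le3\cot\frac\pi p$. By concavity of $\operatorname{arsinh}$, the exponents $\eta$ in the two bounds of (b) differ by a factor of at most three.

## 5. Row-dependent parameters and varying inner iterations

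We now let $\omega_1,\dots,\omega_m$ vary independently and return to a single run of Algorithm 2.1. We may assume $r_0\ne0$.

### 5.1. One Cimmino sweep

Join two row indices $i,j$ when $(\alpha_i,\alpha_j)\ne0$. Let $\mathcal J$ be the union of the connected components of this graph that meet the support of $r_0$. Put

$$V=\operatorname{span}\{\alpha_i:i\in\mathcal J\},\qquad\nu=\dim V\le\rho.$$

The next lemma is an instance of structural controllability with rank-one parameters, which was characterized by Corfmat and Morse [6]; see also [12]. We give a direct proof. It uses the classical observation, going back to Frobenius, that the factors of a multiaffine determinant involve disjoint sets of variables.

**Lemma 5.1.** *There is a $w\in\mathbf R^m$ such that, with $G=A^TWA$ and $g=A^TWr_0$, the vectors $g,Gg,\dots,G^{\nu-1}g$ form a basis of $V$.*

*Proof.* Regard the $w_i$ as indeterminates. The space $V$ is the orthogonal sum of the $G$-invariant spaces $V_C=\operatorname{span}\{\alpha_i:i\in C\}$, where $C$ runs over the components in $\mathcal J$. Fix $C$, put $\kappa=\dim V_C$, and let

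$$\chi_C(t,w)=\det\Big(\big(tI-\textstyle\sum_{i\in C}w_i\alpha_i\alpha_i^T\big)\big|_{V_C}\Big).$$

This polynomial is homogeneous of degree $\kappa$ and monic in $t$. It has degree exactly one in each $w_i$, $i\in C$. Also $\chi_C(0,\mathbf 1)\ne0$, because the $\alpha_i$ span $V_C$.

We claim that $\chi_C$ is irreducible over the field $\mathbf R(w)$. Otherwise Gauss's lemma gives $\chi_C=\psi_1\psi_2$, with polynomials in $(t,w)$ that are monic of positive degree in $t$. Both factors are homogeneous, and each $w_i$, $i\in C$, occurs in exactly one of them. Neither factor is a power of $t$, so each contains some $w_i$.

Since $C$ is connected, there are joined indices $i,j$ with $w_i$ in $\psi_1$ and $w_j$ in $\psi_2$. Setting all other weights to zero gives, for some constants $c,c'$,

$$t^{\kappa-2}(t-cw_i)(t-c'w_j)=t^{\kappa-2}\big[(t-d_iw_i)(t-d_jw_j)-(\alpha_i,\alpha_j)^2w_iw_j\big].$$

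Thus $c=d_i$, $c'=d_j$ and $(\alpha_i,\alpha_j)=0$. This contradiction proves the claim.

The component of $g$ in $V_C$ is $\sum_{i\in C}w_i(r_0)_i\alpha_i$, which is nonzero over $\mathbf R(w)$. Its minimal polynomial under $G$ is a nonconstant divisor of $\chi_C$, and so equals $\chi_C$. The $\chi_C$ are distinct, since they involve different variables. Hence the minimal polynomial of $g$ is $\prod_C\chi_C$, of degree $\nu$.

The determinant of $g,Gg,\dots,G^{\nu-1}g$ in a basis of $V$ is therefore a nonzero polynomial in $w$. Choose a real $w$ at which it does not vanish. □

### 5.2. Arbitrary sweeps

**Theorem 5.2.** *For every $A$, $b$ and $x_0$ there is a set $Z\subset\mathbf R^m$ of Lebesgue measure zero with the following property. Let $(\omega_1,\dots,\omega_m)\notin Z$, and let each $B_j$ consist of $\ell_j\ge1$ row sweeps with these parameters. Then AB-GMRES determines $x_*$ without breakdown in at most $\operatorname{rank}A$ steps. The numbers $\ell_j$, and the index sets and their order in every sweep, may be chosen by any rule, including an adaptive or random one.*

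*Proof.* We first show that it suffices for $v_1,\dots,v_\nu$ to exist and $z_1,\dots,z_\nu$ to be independent.

Rows outside $\mathcal J$ are orthogonal to $V$, so vectors in $AV$ are supported in $\mathcal J$. If $c$ is supported in $\mathcal J$ and $z\in V$, the terms of (3.1) with $i\notin\mathcal J$ vanish, and the new $z$ lies in $V$. By induction, all $v_j$ are supported in $\mathcal J$ and all $z_j$ lie in $V$.

Next, $A^TA$ maps $V\subset\mathcal R(A^T)$ bijectively onto itself, and $A^Tr_0\in V$. Hence $A^\dagger r_0\in V$. If $z_1,\dots,z_\nu$ are independent, they span $V$, on which $A$ is injective. Then step $\nu$ is reached and $x_\nu=x_*$.

We now express this condition by a polynomial. For arbitrary matrices $B_1,\dots,B_\nu$, define

$$\tilde v_1=r_0,\qquad\tilde v_{j+1}=\prod_{i=1}^j\big(\|\tilde v_i\|^2I-\tilde v_i\tilde v_i^T\big)\,AB_j\tilde v_j.$$

This is line 4 of Algorithm 2.1 without divisions. As long as the $\tilde v_j$ are nonzero, they are positive multiples of the $v_j$. Let $F(B_1,\dots,B_\nu)$ be the Gram determinant of $B_1\tilde v_1,\dots,B_\nu\tilde v_\nu$. It is a polynomial in the entries of the $B_j$, and it is nonzero exactly when the condition holds. Multiplying the $B_j$ by nonzero scalars does not affect whether $F$ vanishes.

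Take $w$ from Lemma 5.1 and put $B_0=A^TW$. The vectors $B_0(AB_0)^jr_0=G^jg$, $0\le j<\nu$, are independent. So the vectors $(AB_0)^jr_0$, $0\le j<\nu$, are independent, and $B_0$ is injective on their span. Hence $F(B_0,\dots,B_0)\ne0$.

Fix a *schedule*, that is, the sequence of index sets used in each of the first $\nu$ inner iterations. Each $B_j$ is then a polynomial in the weights. Every row is used once per sweep, so (3.1) gives

$$B_j(\varepsilon w)=\varepsilon\ell_jB_0+O(\varepsilon^2).$$

By continuity, $F$ is nonzero at the matrices $B_j(\varepsilon w)/(\varepsilon\ell_j)$ for small $\varepsilon>0$. It is therefore nonzero at the matrices $B_j(\varepsilon w)$. Thus, for this schedule, $F$ is a nonzero polynomial in $\omega_1,\dots,\omega_m$, and its zero set has measure zero.

There are countably many schedules. Let $Z$ be the union of their zero sets. Any rule follows one of these schedules, so the conclusion holds outside $Z$. □

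Small parameters occur only in the proof. The $\omega_i$ may be drawn independently and uniformly from an arbitrarily short interval around any preferred value, and the conclusion then holds with probability one. By countability, almost every parameter vector works simultaneously for all rational $A,b,x_0$ with $m$ rows.

Morikuni and Hayami observed that BA-GMRES fails when the number of inner iterations varies [15, section 2.2]. Theorem 5.2 justifies a substitute whose Arnoldi vectors also have length $n$.

**Corollary 5.3.** *For every $A,b,x_0$ and almost every choice of one parameter per column, flexible GMRES applied to (1.2), with any positive numbers of Jacobi- or SOR-type sweeps as inner iterations, determines a least squares solution without breakdown in at most $\operatorname{rank}A$ steps.*

*Proof.* Apply Theorem 5.2 to the consistent system $A^Ty=A^Tr_0$ with $y_0=0$. Under $y=Au$, a row step for $A^Ty=c$ is a relaxation step for $A^TAu=c$. The two outer methods therefore have the same Arnoldi vectors and residuals. At the last step $A^TAu=A^Tr_0$, so $x_0+u$ solves (1.2). □

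## 6. Examples

### 6.1. A perfectly conditioned matrix

The growth of (4.5) with $p$ is not caused by ill-conditioning. Let $m\ge3$ and $\alpha_i=(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)^T$. Then $A$ has condition number one and $A^T\mathbf 1=0$. Take $x_0=0$ and $b=M\mathbf 1=\gamma\mathbf 1+s$, where

$$s_i=\frac12+\sum_{k=1}^{i-1}\cos\frac{2\pi k}m=\frac{\sin((2i-1)\pi/m)}{2\sin(\pi/m)}.$$

Here $s\in\mathcal R(A)$, so $Ax_*=s$ and $r_*=\gamma\mathbf 1$. AB-GMRES with NE-SOR stops at $x=0$, and

$$\frac{\|A(x-x_*)\|}{\|r_*\|}=\Big|\frac\omega{2-\omega}\Big|\frac1{\sqrt2\sin(\pi/m)}.$$

This is within a factor $2\sqrt2$ of (4.5) with $p=m$.

### 6.2. A problem for which every common parameter fails

Let $A\in\mathbf R^{4\times2}$ have rows $e_1^T,e_1^T,e_2^T,e_2^T$, and take $b=(1,0,0,1)^T$ and $x_0=0$. Then $x_*=(\frac12,\frac12)^T$.

For NE-SOR with a common $\omega\ne0$, the matrix $BA$ is a multiple of $I$, and $Bb$ is a multiple of $(1-\omega,1)^T$. So no AB-GMRES iterate equals $x_*$. Theorem 5.2 would therefore be false with a single parameter.

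Both remedies solve this problem. For $\omega\ne0,2$ we have $\hat x=x_*+\frac1{4\gamma}(-1,1)^T$, so two runs give

$$x_*=\frac{\gamma_1\hat x_1-\gamma_2\hat x_2}{\gamma_1-\gamma_2}.$$

With row-dependent parameters and one sweep, AB-GMRES gives $x_2=x_*$ whenever

$$\omega_1(1-\omega_2)\omega_4\ne0\qquad\text{and}\qquad(1-\omega_1)(1-\omega_2)\ne(1-\omega_3)(1-\omega_4).$$

## 7. Conclusions

Row or column inner iterations alone suffice to obtain the pseudoinverse solution by GMRES, for any rank and any right-hand side. With the parameters (4.1), it is enough to combine one more run than the dimension of $\mathcal N(A^T)$ for NE-SOR, or of $\mathcal N(A)$ for NR-SOR. Fewer runs give the factor $1/\sinh\eta$, which does not involve the condition number. With almost every choice of row-dependent parameters, one run of AB-GMRES is exact, even with varying sweeps.

These are statements in exact arithmetic. Theorem 5.2 gives finite termination but no convergence rate, and the combination in Algorithm 4.1 can amplify errors when the $\gamma_j$ are close together. We have not analysed rounding errors or compared computing times.

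## References

[1] N. I. Achieser, *Theory of Approximation*, Ungar, New York, 1956.

[2] M. S. Andersen and P. C. Hansen, *Generalized row-action methods for tomographic imaging*, Numer. Algorithms, 67 (2014), pp. 121–144.

[3] Å. Björck and T. Elfving, *Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations*, BIT, 19 (1979), pp. 145–163.

[4] P. N. Brown and H. F. Walker, *GMRES on (nearly) singular systems*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 37–51.

[5] Y. Censor, P. P. B. Eggermont, and D. Gordon, *Strong underrelaxation in Kaczmarz's method for inconsistent systems*, Numer. Math., 41 (1983), pp. 83–92.

[6] J.-P. Corfmat and A. S. Morse, *Structurally controllable and structurally canonical systems*, IEEE Trans. Automat. Control, 21 (1976), pp. 129–131.

[7] A. Dieuleveut, A. Durmus, and F. Bach, *Bridging the gap between constant step size stochastic gradient descent and Markov chains*, Ann. Statist., 48 (2020), pp. 1348–1382.

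[8] Y.-S. Du, K. Hayami, N. Zheng, K. Morikuni, and J.-F. Yin, *Kaczmarz-type inner-iteration preconditioned flexible GMRES methods for consistent linear systems*, SIAM J. Sci. Comput., 43 (2021), pp. S345–S366; arXiv:2006.10818.

[9] M. Hanke and W. Niethammer, *On the acceleration of Kaczmarz's method for inconsistent linear systems*, Linear Algebra Appl., 130 (1990), pp. 83–98.

[10] K. Hayami, J.-F. Yin, and T. Ito, *GMRES methods for least squares problems*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2400–2430.

[11] X. Jiao and Q. Chen, *Approximate generalized inverses with iterative refinement for ε-accurate preconditioning of singular systems*, arXiv:2009.01673.

[12] F. Liu and A. S. Morse, *A graphical characterization of structurally controllable linear systems with dependent parameters*, arXiv:1707.08243.

[13] K. Morikuni, *Multistep matrix splitting iteration preconditioning for singular linear systems*, arXiv:1504.01713.

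[14] K. Morikuni, *Inner-iteration preconditioning with a symmetric splitting matrix for rank-deficient least squares problems*, arXiv:1504.00889.

[15] K. Morikuni and K. Hayami, *Inner-iteration Krylov subspace methods for least squares problems*, NII Technical Report NII-2011-001E, 2011; SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1–22. Numbering refers to the report.

[16] K. Morikuni and K. Hayami, *Convergence of inner-iteration GMRES methods for rank-deficient least squares problems*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 225–250.

[17] C. Popa, *Extensions of block-projections methods with relaxation parameters to inconsistent and rank-deficient least-squares problems*, BIT, 38 (1998), pp. 151–176.

[18] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput., 14 (1993), pp. 461–469.

[19] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

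[20] K. Sugihara and K. Hayami, *NR-SSOR right preconditioned RRGMRES for arbitrary singular systems and least squares problems*, arXiv:2504.09891.

[21] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program., 185 (2021), pp. 487–520.

[22] K. Tanabe, *Projection method for solving a singular system of linear equations and its applications*, Numer. Math., 17 (1971), pp. 203–214.
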